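# A SHORT PROOF OF THE RATE OF CONVERGENCE OF THE COSSO IN ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Lin and Zhang's theorem on the rate of convergence of the COSSO. The setting is theirs: an additive model with Sobolev components of any integer order, an arbitrary fixed design, independent Gaussian noise, and error measured at the design points. The original proof rests on metric entropy and empirical process theory. Ours uses a sine series, the trace of an $n\times n$ matrix and a summation by parts. It gives an explicit inequality that holds for all values of the smoothing parameter at once. Both cases of the theorem follow, with no logarithmic loss and with data-dependent smoothing parameters allowed.

**1. Introduction.** Suppose that we observe $y_i=f_0(x_i)+\varepsilon_i$, $i=1,\ldots,n$, where the $x_i=(x_i^{(1)},\ldots,x_i^{(d)})$ are fixed points of $[0,1]^d$ and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$. In an additive model the regression function has the form

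$$f(x)=b+\sum_{j=1}^d f_j(x^{(j)}). \tag{1}$$

The COSSO of Lin and Zhang [9] estimates $f_0$ by least squares, penalized by the sum of the Sobolev norms of the $f_j$. Their main result, Theorem 2 of [9], shows that for components of smoothness $\ell$ the suitably tuned estimate converges in the empirical norm at rate $n^{-\ell/(2\ell+1)}$, whatever the design.

The proof in [9] recenters the components and bounds their supremum norms through the zeros of their derivatives. It then invokes the entropy bound for Sobolev balls, which goes back to Birman and Solomjak [1], and Theorem 10.2 of van de Geer [14], which depends on chaining and peeling. Later work on related additive estimators uses tools of similar weight. Tan and Zhang [13] worked under an entropy condition. Koltchinskii and Yuan [7] treated random designs using the eigenvalue bounds of Mendelson [10], symmetrization and Talagrand's inequality.

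More direct arguments are known for neighboring problems. For $\ell_1$ penalties, van de Geer [15] avoided chaining and peeling. Dalalyan, Hebiri and Lederer [2] and Ortelli and van de Geer [11] projected the noise on a small subspace and let the penalty absorb the rest. These bounds carry logarithmic factors. The closest precedent for our argument is Lemma 1 of Eggermont and LaRiccia [3], which controls the noise term for univariate smoothing splines by smoothing pure noise and applying the Cauchy–Schwarz inequality. They assume a random design with density bounded above and away from zero. Their uniformity in the smoothing parameter comes from empirical process results, again with a logarithmic factor.

In this paper we prove the full theorem of [9] by smoothing pure noise in the same spirit. Two obstacles have to be removed: the design is arbitrary, and the smoothing parameter may be random. For the first, we write the trace of the smoother, the effective dimension of Zhang [16], as a sum of ridge leverages of sine functions, and use only that sines are bounded. Ridge leverages appear in El Alaoui and Mahoney [4], and Janz, Akhavan and Tsybakov [5] gave general bounds on the effective dimension over arbitrary designs. For the second, we sum by parts against the monotone eigenvalues of the smoother, a device familiar from work on ordered smoothers [6, 8, 12]. We claim none of these devices as new. Our contribution is to show that together they replace all of the entropy and empirical process theory behind the theorem.

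Section 2 states the results, and Section 3 states the three lemmas on which they rest. Section 4 is a discussion. All proofs are in the Appendix, and they use no result from the works cited above.

## 2. The COSSO in additive models.

2.1. *The estimator.* Fix an integer $\ell\ge1$. Let $S_\ell$ consist of the functions $g$ on $[0,1]$ for which $g,\ldots,g^{(\ell-1)}$ are absolutely continuous and $g^{(\ell)}\in L_2[0,1]$, with

$$\|g\|^2=\sum_{\nu=0}^{\ell-1}\Big\{\int_0^1 g^{(\nu)}(t)\,dt\Big\}^2+\int_0^1\{g^{(\ell)}(t)\}^2\,dt.$$

Let $\mathcal F$ be the space of functions (1) with $f_j\in S_\ell$ and $\int_0^1f_j=0$, and put $J(f)=\sum_{j=1}^d\|f_j\|$. Then $J$ is a seminorm that vanishes exactly on the constants, and

$$\sum_{j=1}^d\int_0^1\{f_j^{(\ell)}(t)\}^2\,dt\le J^2(f). \tag{2}$$

We use the same symbol for a function and for the vector of its values at $x_1,\ldots,x_n$. On $R^n$ we write $\langle u,v\rangle_n=n^{-1}u^{\mathrm T}v$ and $\|u\|_n^2=\langle u,u\rangle_n$. A COSSO estimate with smoothing parameter $\tau>0$ is any minimizer $\hat f$ over $\mathcal F$ of

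$$\|y-f\|_n^2+\tau^2J(f). \tag{3}$$

A minimizer exists by the usual representer argument. Projecting each component on the span of the representers of its $n$ evaluations preserves the fitted values and does not increase $J$. On the resulting finite-dimensional space, (3) is continuous and has bounded sublevel sets.

2.2. *Rate of convergence.* Throughout, the model is that of Section 1 with $f_0\in\mathcal F$. There is no condition on the design, and ties are allowed.

THEOREM 1. *There are nonnegative random variables $U$ and $Z$, not depending on $\tau$ or $f_0$, with*

$$E(U^2)\le d\ell\sigma^2/n\qquad\text{and}\qquad \mathrm{pr}(Z>t)\le3e^{-t/4},\quad t>0,$$

*such that with probability one, for all $\tau>0$ and all minimizers $\hat f$ of* (3),

$$\|\hat f-f_0\|_n\le\tau\{2J(f_0)\}^{1/2}+\Big(\frac{8d\sigma^2Z}{n}\Big)^{\ell/(2\ell-1)}\tau^{-2/(2\ell-1)}+2U. \tag{4}$$

The three terms in (4) are the three rates in the theorem of Lin and Zhang, which we now state. Here $d$, $\ell$, $\sigma$ and $f_0$ are fixed, the design may change with $n$, and $\tau=\tau_n>0$ may depend on the data.

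THEOREM 2 (Lin and Zhang [9]). *Let $\hat f$ minimize* (3) *with $\tau=\tau_n$.*

(i) *For nonconstant $f_0$, the condition $\tau_n^{-1}=O_p(n^{\ell/(2\ell+1)})J^{(2\ell-1)/(4\ell+2)}(f_0)$ implies*

$$\|\hat f-f_0\|_n=O_p(\tau_n)J^{1/2}(f_0).$$

(ii) *For constant $f_0$,*

$$\|\hat f-f_0\|_n=O_p\big(\max\{n^{-\ell/(2\ell-1)}\tau_n^{-2/(2\ell-1)},\,n^{-1/2}\}\big).$$

**3. Smoothing the noise.** The task is to bound $\langle\varepsilon,h\rangle_n$ in terms of $\|h\|_n$ and $J(h)$. Let $\Pi$ be the orthogonal projection of $R^n$ on the span of the functions $(x^{(j)})^\nu$, $1\le j\le d$, $0\le\nu<\ell$. Set $U=\|\Pi\varepsilon\|_n$. Since $\Pi$ has rank at most $d\ell$, we have $E(U^2)\le d\ell\sigma^2/n$.

For $k\ge1$ let

$$\phi_k(t)=\sqrt2\,(\pi k)^{-\ell}\sin(\pi kt-\ell\pi/2).$$

The derivatives $\phi_k^{(\ell)}(t)=\sqrt2\sin(\pi kt)$ form an orthonormal basis of $L_2[0,1]$. Let $v_{jk}\in R^n$ be the image under $I-\Pi$ of the vector with entries $\phi_k(x_i^{(j)})$. Since $|\phi_k|\le k^{-\ell}$, for every design we have

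$$\|v_{jk}\|_n\le k^{-\ell}. \tag{5}$$

Hence the series $K=n^{-1}\sum_{j,k}v_{jk}v_{jk}^{\mathrm T}$ converges to a nonnegative definite matrix, and

$$\langle u,Ku\rangle_n=\sum_{j,k}\langle u,v_{jk}\rangle_n^2,\qquad u\in R^n. \tag{6}$$

For real $m>0$ define

$$\lambda=m^{-2\ell},\qquad A_m=K(K+\lambda I)^{-1},\qquad Q_m=\langle\varepsilon,A_m\varepsilon\rangle_n.$$

Thus $A_m$ is the smoothing matrix of ridge regression on the $v_{jk}$, and $m$ plays the role of a cutoff frequency. The first two lemmas are deterministic.

LEMMA 1. *For all $h\in\mathcal F$ and $m>0$,*

$$\langle\varepsilon,h\rangle_n\le U\|h\|_n+Q_m^{1/2}\{\|h\|_n+m^{-\ell}J(h)\}.$$

LEMMA 2. *For all $m>0$, $\operatorname{tr}(A_m)\le2dm$.*

The mean of $Q_m$ is $\sigma^2\operatorname{tr}(A_m)/n$. The third lemma says that a single random factor bounds the ratio of $Q_m$ to its mean for every $m$. This lets us choose $m$ after seeing the data.

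LEMMA 3. *There is a random variable $Z$, positive with probability one, such that $\mathrm{pr}(Z>t)\le3e^{-t/4}$ for $t>0$ and $Q_m\le Z\sigma^2\operatorname{tr}(A_m)/n$ for all $m>0$.*

Theorem 1 follows by choosing the $m$ at which the term in $J(h)$ from Lemma 1 exactly cancels the COSSO penalty.

**4. Discussion.** The argument works at a single value of $m$ and treats constant and nonconstant $f_0$ together. It needs no covering numbers, no peeling and no concentration inequality for suprema over a function class. The only probability inequalities used are Markov's inequality and the union bound.

Normality enters only in Lemma 3, and is unnecessary when $\tau$ is nonrandom. Suppose the errors are merely uncorrelated, with mean zero and variance $\sigma^2$. Fix $t>1$ and replace $Z$ by $t$ in the proof of Theorem 1. Then $m$ is nonrandom, and Markov's inequality for $Q_m$ takes the place of Lemma 3. So for each fixed $\tau$, (4) holds with $t$ in place of $Z$ with probability at least $1-1/t$.

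Like Theorem 2 of [9], our results concern the additive model and the error at the design points. We make no claim about interaction models or the selection of components.

## APPENDIX

**Proofs.** The theorems are deduced from the lemmas, whose proofs are independent of the theorems and of each other.

PROOF OF THEOREM 1. Let $h=\hat f-f_0$. The criterion (3) is no larger at $\hat f$ than at $f_0$, and $J(h)\le J(\hat f)+J(f_0)$. Therefore

$$\|h\|_n^2+\tau^2J(h)\le2\langle\varepsilon,h\rangle_n+2\tau^2J(f_0). \tag{A.1}$$

Put $\gamma=(8d\sigma^2Z/n)^{1/2}$, which is positive with probability one. Lemmas 2 and 3 give $2Q_m^{1/2}\le\gamma m^{1/2}$ for all $m>0$. Choose $m=(\gamma/\tau^2)^{2/(2\ell-1)}$, so that $\gamma m^{1/2-\ell}=\tau^2$. By Lemma 1,

$$2\langle\varepsilon,h\rangle_n\le(2U+\gamma m^{1/2})\|h\|_n+\tau^2J(h).$$

Substituting in (A.1) and cancelling $\tau^2J(h)$, we get

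$$\|h\|_n^2\le(2U+\gamma m^{1/2})\|h\|_n+2\tau^2J(f_0).$$

For nonnegative numbers, $x^2\le ax+c$ implies $x\le a+c^{1/2}$. Since $\gamma m^{1/2}=\gamma^{2\ell/(2\ell-1)}\tau^{-2/(2\ell-1)}$, this proves (4). □

PROOF OF THEOREM 2. Inequality (4) holds for all $\tau$ at once, so it holds for a random $\tau_n$. Also $Z=O_p(1)$ and $U=O_p(n^{-1/2})$. If $f_0$ is constant, then $J(f_0)=0$ and (ii) follows.

Otherwise $J_0=J(f_0)>0$, and the hypothesis of (i) says that

$$T_n=\tau_n^{-1}n^{-\ell/(2\ell+1)}J_0^{-(2\ell-1)/(4\ell+2)}=O_p(1).$$

We have

$$\frac{n^{-\ell/(2\ell-1)}\tau_n^{-2/(2\ell-1)}}{\tau_nJ_0^{1/2}}=T_n^{(2\ell+1)/(2\ell-1)},\qquad \frac{n^{-1/2}}{\tau_nJ_0^{1/2}}=T_n\,(nJ_0^2)^{-1/(4\ell+2)}.$$

Both ratios are $O_p(1)$, so each term in (4) is $O_p(\tau_n)J_0^{1/2}$. □

PROOF OF LEMMA 1. Let $\beta_{jk}$, $k\ge1$, be the coefficients of $h_j^{(\ell)}$ in the basis $\{\phi_k^{(\ell)}\}$. The $\ell$th derivative of $h_j-\sum_{k\le N}\beta_{jk}\phi_k$ tends to zero in $L_2$ as $N\to\infty$. By Taylor's formula with integral remainder, this function is a polynomial of degree less than $\ell$ plus a remainder that tends to zero uniformly. Applying $I-\Pi$, summing over $j$ and using (2), we obtain

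$$g:=(I-\Pi)h=\sum_{j,k}\beta_{jk}v_{jk},\qquad\sum_{j,k}\beta_{jk}^2\le J^2(h).$$

Let $w=(K+\lambda I)^{-1}\varepsilon$. Then $\varepsilon=Kw+\lambda w$, and

$$Q_m=\langle\varepsilon,Kw\rangle_n=\|Kw\|_n^2+\lambda\langle w,Kw\rangle_n.$$

By the Cauchy–Schwarz inequality and (6),

$$\begin{aligned}
\langle\varepsilon,g\rangle_n&=\langle Kw,g\rangle_n+\lambda\sum_{j,k}\beta_{jk}\langle w,v_{jk}\rangle_n\\
&\le\|Kw\|_n\|h\|_n+\lambda\langle w,Kw\rangle_n^{1/2}J(h)\le Q_m^{1/2}\{\|h\|_n+\lambda^{1/2}J(h)\}.
\end{aligned}$$

Adding $\langle\varepsilon,\Pi h\rangle_n\le U\|h\|_n$ gives the lemma. □

PROOF OF LEMMA 2. By the definition of $K$, $\operatorname{tr}(A_m)=\sum_{j,k}a_{jk}$, where $a_{jk}=\langle v_{jk},(K+\lambda I)^{-1}v_{jk}\rangle_n$. From (5), $a_{jk}\le\lambda^{-1}k^{-2\ell}=(m/k)^{2\ell}$. Also $a_{jk}\le1$, because (6) with $u=(K+\lambda I)^{-1}v_{jk}$ gives

$$a_{jk}=\langle u,(K+\lambda I)u\rangle_n\ge\langle u,v_{jk}\rangle_n^2=a_{jk}^2.$$

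Hence

$$\operatorname{tr}(A_m)\le d\int_0^\infty\min\{1,(m/t)^{2\ell}\}\,dt=\frac{2\ell}{2\ell-1}\,dm\le2dm.\qquad\square$$

PROOF OF LEMMA 3. Let $\xi_1,\ldots,\xi_n$ be eigenvectors of $K$, orthonormal for $\langle\cdot,\cdot\rangle_n$, with eigenvalues $\mu_1\ge\cdots\ge\mu_n\ge0$. They are nonrandom and do not depend on $m$. The variables $z_i=n^{1/2}\langle\varepsilon,\xi_i\rangle_n/\sigma$ are independent $N(0,1)$. Define

$$W_r=z_1^2+\cdots+z_r^2,\qquad Z=\max_{1\le r\le n}W_r/r.$$

For every $m$, the eigenvalues $s_i=\mu_i/(\mu_i+\lambda)$ of $A_m$ are nonnegative and nonincreasing in $i$. With $s_{n+1}=0$, summation by parts gives

$$\frac{nQ_m}{\sigma^2}=\sum_{i=1}^ns_iz_i^2=\sum_{r=1}^n(s_r-s_{r+1})W_r\le Z\sum_{r=1}^n(s_r-s_{r+1})r=Z\operatorname{tr}(A_m).$$

Since $E\{\exp(z_i^2/4)\}=\sqrt2$, Markov's inequality gives $\mathrm{pr}(W_r>rt)\le q^r$ with $q=\sqrt2e^{-t/4}$. Therefore $\mathrm{pr}(Z>t)\le\min\{1,\sum_{r\ge1}q^r\}\le2q\le3e^{-t/4}$. □
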